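\documentclass[10pt,conference,twocolumn]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amsfonts}

\DeclareMathOperator{\nc}{NC}
\DeclareMathOperator{\nt}{NT}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{On the Wang--Li Reduction for Polar Codes:\\ A Short Proof and Corrected Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the number of different transition probabilities of a polar bit channel over a symmetric binary-input discrete memoryless channel (B-DMC). Wang and Li reduced this count to one at a shorter block length over a transformed alphabet, and derived a closed form for the binary symmetric channel (BSC). We obtain their reduction, for every symmetric B-DMC and with the transformed channel made explicit, by regrouping the factors of one product. The same product gives the closed form directly, for bit channels $N-a$ where $a$ is a power of two less than the block length $N$. The closed form needs a restriction that was not originally stated. We prove it for all but finitely many crossover probabilities at each block length, and show that exceptions occur.
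\end{abstract}

\section{Introduction}\label{sec_intro}

Ar{\i}kan's polar codes \cite{arikan} attain the capacity of any symmetric B-DMC with encoding and decoding complexity $\mathcal{O}(N\log N)$. Their construction requires comparing $N$ bit channels whose output alphabets are exponentially large. Density evolution \cite{mori} and quantization \cite{tal} are two ways of doing so. Exact descriptions of the bit channels are developed in \cite{jiao} through mixtures of BSCs, and in \cite{xu} through transforms with a complex exponent. The closely related weight enumerators of polar cosets are computed recursively in \cite{yao}.

Many received vectors share a transition probability. For the BSC, the symmetry found in \cite{arikan} leaves at most $2^i$ classes on bit channel $i$. Wang and Li \cite{wang} asked for the exact number. Their main theorem \cite[Theorem 4]{wang} replaces the block length $N$ by any power of two between $N-i$ and $N$, at the price of a larger alphabet. Its application is the value
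\begin{equation}\label{eq_K}
K(N,a)=\binom{a+N/(2a)}{a}
\end{equation}
for bit channel $N-a$ of the BSC, where $a<N$ is a power of two \cite[Corollary 6]{wang}. To reach it, they write the transition probability as a sum over an orbit, prove two invariance theorems, transport the group action to the new alphabet, count the solutions of two linear systems, and prove two more theorems about the auxiliary index $i=0$. We know of no other proof.

In this paper, we work with the individual likelihoods. If output symbols are multiplied as commuting variables, the two sums in the reduction theorem agree term by term up to a constant. No action of the code on the received vectors is then needed, nor a check that two actions are compatible. The size of the self-symmetric part of the new alphabet, stated without proof in \cite{wang}, is read off from the monomials. The larger saving is in (\ref{eq_K}), for which the whole chain above, including the reduction, is unnecessary: the transition probability is a product of hyperbolic cosines, and one zero distinguishes any two such products.

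The repetition structure and the grouping of coordinates that we use are those of \cite{wang}. The same structure underlies the generalized repetition nodes of \cite{condo}. Our Lemma~\ref{lem_cosh} is a form of the known fact that subset sums determine a real multiset up to signs; see \cite{ciprietti,glaudo} for much more general results. We prove it directly.

Three statements of \cite{wang} need care. The reduction holds for every symmetric B-DMC, but the new alphabet must carry the weights inherited from that channel. The equality in \cite[Theorem 6]{wang} is false for numerical values, and we prove it for the termwise equivalence that its original proof relies on. Formula (\ref{eq_K}) counts termwise classes for every crossover probability $p\notin\{0,\frac12,1\}$, and numerical values for all but finitely many $p$. Counterexamples show that the unqualified statements fail.

As in \cite{arikan}, $v_1^N$ or $\mathbf{v}$ stands for $(v_1,\dots,v_N)$. A multiset is an unordered list in which repetitions are counted. We write $h(r,d)=\binom{r+d-1}{d}$ for the number of monomials of degree $d$ in $r$ variables (arrange $d$ stars and $r-1$ bars), with $h(0,0)=1$ and $h(0,d)=0$ for $d>0$.

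Section~\ref{sec_background} gives the definitions, and Section~\ref{sec_char} the two lemmas. The reduction and the closed forms are proved in Section~\ref{sec_count}. Section~\ref{sec_num} contains the counterexamples, and Section~\ref{sec_con} concludes.

\section{Symmetry of the Bit Channels}\label{sec_background}

This section recalls the counting problem. Let $W$ be a symmetric B-DMC with finite output alphabet $\mathcal{Y}$. Thus $\mathcal{Y}$ has an involution $s\mapsto\bar s$ with $W(\bar s|0)=W(s|1)$. Let $S_1$ be the number of self-symmetric symbols, those with $\bar s=s$, and let $S_2=|\mathcal{Y}|-S_1$.

Put $N=2^n$ and $G_N=F^{\otimes n}$ over $\mathbb{F}_2$, where $F=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]$. Write $W^N(\mathbf{y}|\mathbf{x})=\prod_l W(y_l|x_l)$. For $0\le i\le N$ and $\mathbf{y}\in\mathcal{Y}^N$, define
\begin{equation}\label{eq_def}
W_N^{(i)}(\mathbf{y})=2^{1-N}\sum_{\mathbf{u}\in\mathbb{F}_2^N:\ u_1^i=\mathbf{0}}W^N(\mathbf{y}|\mathbf{u}G_N).
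\end{equation}
For $i\ge1$ this is the transition probability $W_N^{(i)}(\mathbf{y},0_1^{i-1}|0)$ of bit channel $i$. The index $i=0$ is auxiliary.

Two received vectors are \emph{probability equivalent} if (\ref{eq_def}) has the same value at both. The number of classes is denoted by $\nc(N,i,W)$. It is written $\nc(N,i,S_1,S_2)$ in \cite{wang}, although it depends on $W$ and not only on $S_1$ and $S_2$.

Two received vectors are \emph{termwise equivalent} if their sums (\ref{eq_def}) have the same multiset of terms. The number of these classes is denoted by $\nt(N,i,W)$. Clearly $\nc\le\nt$.

\section{Characterization of the Transition Probabilities}\label{sec_char}

Fix a power of two $b\le N$ and put $m=N/b$. Regard the symbols of $\mathcal{Y}$ as commuting variables, and let $\mathcal{Y}_m$ be the set of monomials of degree $m$. For $M=s_1\cdots s_m$, set
\[
W(M|x)=W(s_1|x)\cdots W(s_m|x).
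\]
A received vector $\mathbf{y}$ gives the $b$ monomials
\[
M_k=y_k\,y_{k+b}\cdots y_{k+N-b},\qquad 1\le k\le b.
\]
They use disjoint coordinates, so $M_1^b$ takes every value in $(\mathcal{Y}_m)^b$.

\begin{lemma}\label{lem_prod}
If $\mathbf{v}\in\mathbb{F}_2^b$ and $\mathbf{c}=\mathbf{v}G_b$, then
\begin{equation}\label{eq_prod}
W^N\big(\mathbf{y}\,\big|\,(0_1^{N-b},\mathbf{v})G_N\big)=\prod_{k=1}^b W(M_k|c_k).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Since $G_{2L}=\left[\begin{smallmatrix}G_L&0\\G_L&G_L\end{smallmatrix}\right]$, prefixing $L$ zeros to an input of length $L$ produces two copies of its codeword. Hence the codeword on the left is $(\mathbf{c},\dots,\mathbf{c})$, and the two sides have the same $N$ factors.
\end{IEEEproof}

The reduction needs nothing more. For the closed forms, take $i=N-b$. As $G_b$ is invertible, the terms of (\ref{eq_def}) are then the products (\ref{eq_prod}) for all $\mathbf{c}\in\mathbb{F}_2^b$. When all entries of $W$ are positive, put
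\[
D(M)=\log\frac{W(M|1)}{W(M|0)},\quad
g=\prod_{l=1}^N\sqrt{W(y_l|0)W(y_l|1)}.
\]
The terms are $g\exp\big(\sum_k\pm D(M_k)/2\big)$, one for each choice of signs. For real $z$, the sum of their $z$th powers is therefore
\begin{equation}\label{eq_cosh}
2^b g^z\prod_{k=1}^b\cosh\big(zD(M_k)/2\big).
\end{equation}
The next lemma recovers the factors from such a product.

\begin{lemma}\label{lem_cosh}
For fixed $b$, the function $z\mapsto g^z\prod_{k=1}^b\cosh(d_kz)$ on $\mathbb{R}$, where $g>0$ and all $d_k\ge0$, determines the multiset $\{d_1,\dots,d_b\}$.
\end{lemma}
\begin{IEEEproof}
Suppose that two different multisets give the same function, possibly with different $g$. Cancel the common $\cosh$ factors. The remaining multisets are nonempty and disjoint, so the largest remaining element $d$ is positive and occurs on one side only. Both sides are entire, so they also agree at $z=\pi\sqrt{-1}/(2d)$. There the side containing $d$ vanishes. The other does not, since $\cos(\pi d'/(2d))>0$ for $0\le d'<d$. This is a contradiction.
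\end{IEEEproof}

\section{Counting the Equivalence Classes}\label{sec_count}

We now prove the reduction and the two closed forms. None of the three proofs uses either of the others.

\subsection{Transformation of the Channel}

For $M=s_1\cdots s_m$, let $\bar M=\bar s_1\cdots\bar s_m$. This is an involution of $\mathcal{Y}_m$ with $W(\bar M|0)=W(M|1)$. Hence
\begin{equation}\label{eq_V}
V(M|x)=\frac{W(M|x)}{\kappa},\qquad \kappa=\sum_{M\in\mathcal{Y}_m}W(M|0)>0,
\end{equation}
defines a symmetric B-DMC. Its outputs, read as exponent vectors, form the transformed alphabet of \cite{wang}. The following is \cite[Theorem 4]{wang}, together with the alphabet sizes called NF and NM in \cite[Corollary 4]{wang}.

\begin{theorem}\label{thm_main}
Let $W$ be any symmetric B-DMC, let $0\le i\le N$, and let $b$ be a power of two with $N-i\le b\le N$. Put $m=N/b$ and $j=i-(N-b)$, and define $V$ by (\ref{eq_V}). Then
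\[
\nc(N,i,W)=\nc(b,j,V),
\]
and the same holds for $\nt$. The channel $V$ has $S_3$ self-symmetric outputs and $S_4$ other outputs, where
\begin{align*}
S_3&=\sum_{0\le r\le m/2}h(S_2/2,r)\,h(S_1,m-2r),\\
S_4&=h(S_1+S_2,m)-S_3.
\end{align*}
\end{theorem}
\begin{IEEEproof}
The right side of (\ref{eq_prod}) is $\kappa^bV^b(M_1^b|\mathbf{v}G_b)$. Summing over all $\mathbf{v}$ with $v_1^j=\mathbf{0}$ gives, term by term,
\[
W_N^{(i)}(\mathbf{y})=2^{b-N}\kappa^b\,V_b^{(j)}(M_1^b).
\]
Since $M_1^b$ takes every value, the counts agree.

There are $h(S_1+S_2,m)$ monomials in $\mathcal{Y}_m$. Those with $\bar M=M$ are exactly the monomials in the $S_2/2$ products $s\bar s$, $s\ne\bar s$, and the $S_1$ self-symmetric symbols. Sorting them by the number $r$ of factors of the first kind gives $S_3$.
\end{IEEEproof}

\subsection{Evaluation in Closed Form}

We first treat $i=0$. The bound below is \cite[Theorem 5]{wang}, and the case of equality is the corrected form of \cite[Theorem 6]{wang}.

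\begin{theorem}\label{thm_zero}
For every symmetric B-DMC,
\[
\nc(N,0,W)\le\nt(N,0,W)\le h(S_1+S_2/2,\,N).
\]
The second inequality is an equality if the entries of $W$ are positive and the numbers $D(s)$, $s\in\mathcal{Y}$, are distinct.
\end{theorem}
\begin{IEEEproof}
Take $b=N$. The multiset of terms $\prod_kW(y_k|c_k)$, $\mathbf{c}\in\mathbb{F}_2^N$, depends only on the multiset of the $N$ sets $\{y_k,\bar y_k\}$. There are $S_1+S_2/2$ sets to choose from, which gives the bound.

Under the extra assumptions, the terms determine the multiset of the $|D(y_k)|$, by (\ref{eq_cosh}) and Lemma~\ref{lem_cosh}. In turn $|D(s)|$ determines $\{s,\bar s\}$, because $D$ is injective and $D(\bar s)=-D(s)$.
\end{IEEEproof}

For the BSC we obtain the corrected form of \cite[Corollary 6]{wang}.

\begin{theorem}\label{thm_bsc}
Let $W$ be the BSC with crossover probability $0<p<1$, and let $i=N-a$, where $a<N$ is a power of two. Then
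\[
\nc(N,i,W)\le\nt(N,i,W)\le K(N,a).
\]
The second inequality is an equality for every $p\ne\frac12$. Both are equalities for all $p$ outside a finite set of algebraic numbers that depends on $N$ and $a$.
\end{theorem}
\begin{IEEEproof}
Take $b=a$ and $\lambda=\log((1-p)/p)$. Let $w_k$ be the exponent of the symbol $1$ in $M_k$, and put $d_k=|w_k-m/2|$. Then $D(M_k)/2=\pm d_k\lambda$, while $g=(p(1-p))^{N/2}$ is independent of $\mathbf{y}$. So the multiset of terms depends only on the multiset $\{d_1,\dots,d_a\}$. Its entries range freely over $\{0,\dots,m/2\}$, giving $h(m/2+1,a)=K(N,a)$ possibilities.

By Lemma~\ref{lem_cosh}, the corresponding products $\prod_k\cosh(d_k\lambda z)$ in (\ref{eq_cosh}) are distinct functions of $\lambda z$. Fixing $\lambda\ne0$ and varying $z$ shows that the multisets of terms are distinct. Fixing $z=1$ and varying $\lambda$ shows that the transition probabilities are distinct functions of $p$. They are polynomials in $p$ with rational coefficients, so any two agree only at finitely many points, all algebraic.
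\end{IEEEproof}

\section{Numerical Examples}\label{sec_num}

For $N=16$ and $i=8,12,14,15$, formula (\ref{eq_K}) gives $9,15,15,9$, in agreement with the table in \cite{wang}. The following examples account for the three qualifications in Section~\ref{sec_intro}.

\begin{example}
In Theorem~\ref{thm_main}, $V$ cannot be replaced by an arbitrary channel with the same $S_3$ and $S_4$. Take any BSC, with $N=4$, $i=3$ and $b=2$. The transition probability depends only on $|w-2|$, where $w$ is the weight of $\mathbf{y}$, so it has at most three values. Here $j=1$ and $(S_3,S_4)=(1,2)$. The erasure channel with erasure probability $1/4$ also has these parameters, but its first bit channel at length $2$ takes the four values $0$, $2/32$, $3/32$ and $9/32$. Thus the reduction would also fail if $\nc(N,i,S_1,S_2)$ meant the maximum over all channels with the given parameters.
\end{example}

\begin{example}
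The equality in Theorem~\ref{thm_zero} does not extend to $\nc$. Let $W(\cdot|0)=(0.4,0.3,0.2,0.1)$, and let $W(\cdot|1)$ be its reversal. The four numbers $D(s)$ are distinct, so $\nt(N,0,W)=N+1$. But $W(s|0)+W(s|1)=1/2$ for every $s$, so $W_N^{(0)}$ is constant and $\nc(N,0,W)=1$.
\end{example}

\begin{example}
The exceptional set in Theorem~\ref{thm_bsc} can contain points other than $\frac12$. Take $N=16$ and $a=2$, and compare the multisets $\{0,3\}$ and $\{2,2\}$. The difference $\cosh3\lambda-\cosh^22\lambda$ equals $\lambda^2/2+O(\lambda^4)$ near zero and tends to $-\infty$ as $\lambda\to\infty$. It therefore vanishes at some $\lambda>0$; numerically, $p\approx0.387$. For this BSC, $\nc(16,14,W)<15$.
\end{example}

\begin{remark}
No rational $p\in(0,1)$ other than $\frac12$ is exceptional. This fact is not used above. It follows from Zsigmondy's theorem \cite{zsigmondy}: if $r>s\ge1$ are coprime, $e\ge3$ and $e\ne6$, then some prime divides $r^e-s^e$ but no $r^f-s^f$ with $1\le f<e$.

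Write $\exp|\lambda|=r/s$ in lowest terms, so that
\[
\cosh(d\lambda)=\frac{r^{2d}+s^{2d}}{2(rs)^d}.
\]
Given two different multisets, cancel their common elements and let $d\ge1$ be the largest one left. Take the prime for $e=4d$. It divides $r^{2d}+s^{2d}$. It divides neither $rs$ nor $r-s$, and so it is odd. It divides no $r^{2d'}+s^{2d'}$ with $0<d'<d$, as that number divides $r^{4d'}-s^{4d'}$. Hence it divides the reduced numerator of exactly one of the two remaining products, and they are unequal.
\end{remark}

\section{Conclusion}\label{sec_con}

The reduction of Wang and Li follows, for every symmetric B-DMC, from the single identity (\ref{eq_prod}). When $N-i$ is a power of two, this identity factors the transition probability, and Lemma~\ref{lem_cosh} gives the closed forms under the assumptions of Theorems~\ref{thm_zero} and~\ref{thm_bsc}. The exact count for an arbitrary bit channel, left open in \cite{wang}, is not addressed here.

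\end{document}
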